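# On the Integration of η-Subdifferentials with Continuous Skew Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a subinvex function is determined, up to an additive constant, by its η-subdifferential. For real-valued functions on an open connected subset of $\mathbb R^l$, we prove that it is, provided that the kernel η is $\mathbb R^l$-valued, continuous, skew, and zero only on the diagonal. No affinity, differentiability, or Lipschitz condition is needed, and one η-subgradient at each point of a dense set suffices. For $l\ge3$, the conclusion fails, even for linear functions, if the last assumption on η is replaced by openness or if η takes values in $\mathbb R^{l+1}$. Consequences for vector optimization are given.

**Key Words.** Subinvex functions, η-subdifferential, integration of subdifferentials, topological degree, variational-like inequalities, vector optimization problems.

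## 1. Introduction and Preliminaries

The η-subdifferential of Ref. 1 is obtained from the subdifferential of convex analysis by replacing the increment $x-z$ with a kernel $\eta(x,z)$. In Ref. 2, Ansari and Yao used it to relate a vector optimization problem (VOP) to vector variational-like inequalities (VVLI) of Minty and Stampacchia type. The VOP is stated in terms of the values of the objectives, whereas the VVLI involve only their η-subdifferentials. This suggests a question which does not seem to have been raised: *does the η-subdifferential determine the function up to a constant?*

The main theorems of Ref. 2 assume that η is open, skew, and affine in its second argument. Such a kernel is affine in its first argument too. Every subinvex function is then a supremum of affine functions, and hence convex. To reach nonconvex functions, we keep skewness and give up affinity.

For $\eta(x,z)=x-z$, the question is answered by the Moreau–Rockafellar integration theorem (Ref. 3). Extensions to nonconvex classes of functions are given in Refs. 4–7, and Ref. 8 shows that subgradients of least norm suffice for convex functions bounded below. These results concern subdifferentials built on the increment $x-z$. Uniqueness of potentials for general costs is studied in Refs. 9–10, mainly for differentiable costs, and it can fail in general (Ref. 11). When η is merely continuous, a subinvex function need not be absolutely continuous on segments, and its η-subgradients need not be derivatives. Thus, integration along segments is unavailable.

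In this paper, we show that topology can replace smoothness. The answer is positive for every continuous skew $\mathbb R^l$-valued kernel, on an open connected subset of $\mathbb R^l$, that has no zeros off the diagonal (Theorem 2.1). The function can then be recovered by an explicit formula (Theorem 2.2). For $l\ge3$, the answer is negative for continuous skew open kernels, and also for kernels with one additional component (Theorem 3.1). Finally, we extend the equivalences of Ref. 2 to the kernels of Theorem 2.1, at interior points of the feasible set.

Throughout, Ω is a nonempty open connected subset of $\mathbb R^l$, norms are Euclidean, and $P_V$ is the orthogonal projection onto a subspace $V$. A continuum is a nonempty compact connected set. Given $\eta:\Omega\times\Omega\to\mathbb R^l$ and $g:\Omega\to\mathbb R$, put

$$\partial^\eta g(z):=\{\xi\in\mathbb R^l:\ g(x)-g(z)\ge\langle\xi,\eta(x,z)\rangle,\ \forall x\in\Omega\}.$$

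The function $g$ is *subinvex* with respect to (wrt) η iff all these sets are nonempty. A multivalued map $T:\Omega\rightrightarrows\mathbb R^l$ is *η-monotone* iff

$$\langle p-q,\eta(x,z)\rangle\ge0,\qquad\forall x,z\in\Omega,\ p\in T(x),\ q\in T(z).$$

It is *cyclically η-monotone* iff $\sum_{j=0}^n\langle p_j,\eta(x_{j+1},x_j)\rangle\le0$ whenever $p_j\in T(x_j)$ and $x_{n+1}=x_0$. Maximality and closedness of graphs are understood in $\Omega\times\mathbb R^l$.

The kernel is *skew* iff $\eta(x,z)=-\eta(z,x)$ for all $x,z$, and *definite* iff $\eta(x,z)\ne0$ for $x\ne z$. We call it *regular* iff it is continuous and skew and every $z\in\Omega$ is an isolated zero of $\eta(\cdot,z)$ with nonzero Brouwer index. For degree theory, see Ref. 12.

**Proposition 1.1.**

(i) Every continuous, skew, and definite kernel $\eta:\Omega\times\Omega\to\mathbb R^l$ is regular.

(ii) If η is regular, then $\eta(\cdot,z)$ maps each neighborhood of $z$ onto a neighborhood of $0$. In particular, for each $v\in\mathbb R^l$, there are $x_n\to z$ and $t_n>0$ with $\eta(x_n,z)=t_nv$.

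**Proof.** (i) On a small sphere $\|v\|=r$, the maps $v\mapsto\eta(z+v,z-tv)$, $t\in[0,1]$, have no zeros. For $t=1$, the map is odd, so its degree is odd by the Borsuk theorem. The degree for $t=0$ is the same.

(ii) On any small ball about $z$, the degree of $\eta(\cdot,z)$ is nonzero at all values close to $0$. □

Such kernels can be very irregular. Let $\Phi:\Omega\to\mathbb R^l$ be continuous and injective, and let $b\ge0$ be any continuous symmetric function on $\Omega\times\Omega$. With $d=\Phi(x)-\Phi(z)$ and $s=\Phi(x)+\Phi(z)$, set

$$\eta(x,z)=d+b(x,z)\big(\|s\|^2d-\langle s,d\rangle s\big).$$

Then $\langle d,\eta\rangle\ge\|d\|^2$ and $\langle s,\eta\rangle=\langle s,d\rangle$. Hence, η is continuous, skew, and definite, and $\Phi(z)=(s-d)/2$ is an η-subgradient of $\|\Phi\|^2/2$ at $z$. The kernel $x^2-z^2$ on $\mathbb C=\mathbb R^2$ is regular without being definite.

We need an approximate selection theorem and the Leray–Schauder continuation theorem.

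**Theorem 1.1.** See Ref. 13. Let $B\subset\mathbb R^l$ be compact, and let $T:B\rightrightarrows\mathbb R^l$ have nonempty convex values and a compact graph. For each $\varepsilon>0$, there is a continuous map $B\to\mathbb R^l$ whose graph lies in the ε-neighborhood of the graph of $T$.

**Theorem 1.2.** See Ref. 14. Let $U\subset\mathbb R^l$ be open and bounded. Let $H:\overline U\times[0,1]\to\mathbb R^l$ be continuous, with no zeros on $\partial U\times[0,1]$ and with $\deg(H(\cdot,0),U,0)\neq0$. Then, $H^{-1}(0)$ contains a continuum meeting both $U\times\{0\}$ and $U\times\{1\}$.

## 2. Integration of η-Subdifferentials

In this section, η is regular. By skewness, every $g:\Omega\to\mathbb R$ satisfies

$$\langle q,\eta(x,z)\rangle\le g(x)-g(z)\le\langle p,\eta(x,z)\rangle,\qquad p\in\partial^\eta g(x),\ q\in\partial^\eta g(z).\tag{1}$$

We first show that the Lipschitz condition wrt η, assumed in Ref. 2, is automatic here.

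**Proposition 2.1.** Let $g$ be subinvex wrt η. Then, $\partial^\eta g$ is locally bounded, has convex values and a closed graph, and is maximal η-monotone. Moreover, each point has a neighborhood on which $|g(x)-g(z)|\le L\|\eta(x,z)\|$ for some constant $L$.

**Proof.** Fix $z\in\Omega$. The subgradient inequality shows that $g$ is lower semicontinuous at $z$. By Proposition 1.1(ii), there are $\rho>0$ and points $x_j^\pm$ with $\eta(x_j^\pm,z)=\pm\rho e_j$, where $e_1,\dots,e_l$ is the standard basis. For $z'$ near $z$,

$$g(z')\ge g(z)-1,\qquad\|\eta(x_j^\pm,z')\mp\rho e_j\|\le\rho/(2\sqrt l).$$

Given $\xi\in\partial^\eta g(z')$, choose $j$ and a sign such that $\langle\xi,\pm e_j\rangle\ge\|\xi\|/\sqrt l$. Then,

$$\rho\|\xi\|/(2\sqrt l)\le\langle\xi,\eta(x_j^\pm,z')\rangle\le g(x_j^\pm)-g(z)+1.$$

This proves local boundedness. Now (1) gives the Lipschitz estimate and η-monotonicity. In particular, $g$ is continuous, so the graph is closed. The values are clearly convex.

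For maximality, let $(z,q)$ satisfy $\langle p-q,\eta(x,z)\rangle\ge0$ for all $(x,p)$ in the graph. Given $v$, take $x_n$ as in Proposition 1.1(ii) and $p_n\in\partial^\eta g(x_n)$. A cluster point $p$ of $\{p_n\}$ lies in $\partial^\eta g(z)$ and satisfies $\langle p-q,v\rangle\ge0$. Since $v$ is arbitrary, separation gives $q\in\partial^\eta g(z)$. □

In the next two propositions, $T:\Omega\rightrightarrows\mathbb R^l$ is a locally bounded η-monotone map with nonempty convex values and closed graph $G$. The first proposition produces continua in $G$ that will take the place of segments. The maps $F$ and $M$ in it are modeled on Spingarn's partial inverse (Ref. 15) and Minty's parametrization (Ref. 16).

**Proposition 2.2.** Let $\omega_0=(z_0,p_0)\in G$, let $V$ and $N$ be orthogonal complements in $\mathbb R^l$, and put

$$F(x,p):=P_V(p-p_0)+P_N\eta(x,z_0).\tag{2}$$

Let $B\subset\Omega$ and $D\subset\Omega\times\mathbb R^l$ be closed balls of the same positive radius, centered at $z_0$ and $\omega_0$. Assume that $z_0$ is the only zero of $\eta(\cdot,z_0)$ in $B$ and that $\omega_0$ is the only zero of $F$ in $G\cap D$. Then, there is $\delta>0$ such that, whenever $\|w\|<\delta$, some continuum $K$ satisfies

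$$\omega_0\in K\subseteq G\cap D,\qquad F(K)=\{tw:\ t\in[0,1]\}.$$

**Proof.** The set $G_B:=G\cap(B\times\mathbb R^l)$ is compact. Choose $\delta>0$ with $\|F\|\ge\delta$ on $G\cap\partial D$, and let $\|w\|<\delta$. Put

$$M(x,p):=p-p_0+\eta(x,z_0).$$

Since $M-F=P_N(p-p_0)+P_V\eta(x,z_0)$, we have, on $G$,

$$\langle F,M-F\rangle=\langle p-p_0,\eta(x,z_0)\rangle\ge0.$$

Consequently, on $G$,

$$\langle M,F\rangle\ge\|F\|^2,\qquad\langle M,\eta(x,z_0)\rangle\ge\|\eta(x,z_0)\|^2,$$

$$\|M\|^2\ge\|p-p_0\|^2+\|\eta(x,z_0)\|^2.$$

Thus, the following hold for $(x,p)\in G_B$:

(a) $\langle M,\eta(x,z_0)\rangle>0$, if $x\in\partial B$;

(b) $\|M\|>0$, if $(x,p)\notin\operatorname{int}D$;

(c) $\langle M,F\rangle>0$ and $\|F\|>\|w\|$, if $(x,p)\in\partial D$.

By Theorem 1.1, there are continuous maps $\tau_n:B\to\mathbb R^l$ whose graphs lie within $1/n$ of $G_B$. For large $n$, (a)–(c) hold on the graph of $\tau_n$ as well. Otherwise, a sequence of points violating one of them would have a cluster point in $G_B$ violating it.

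For such $n$, set $F_n(x):=F(x,\tau_n(x))$, $M_n(x):=M(x,\tau_n(x))$, and

$$U_n:=\{x\in B:\ (x,\tau_n(x))\in\operatorname{int}D\}.$$

This is an open subset of $\operatorname{int}B$, and $(x,\tau_n(x))\in\partial D$ for $x\in\partial U_n$. Using in turn a linear homotopy with (c), excision with (b), and a linear homotopy with (a), we get

$$\deg(F_n,U_n,0)=\deg(M_n,U_n,0)=\deg(M_n,\operatorname{int}B,0)=\deg(\eta(\cdot,z_0),\operatorname{int}B,0)\ne0.$$

By (c), Theorem 1.2 applies to $F_n(x)-tw$. It yields a continuum $K_n\subseteq D$, contained in the graph of $\tau_n$, with $F(K_n)=\{tw:t\in[0,1]\}$.

A subsequence of $\{K_n\}$ converges in the Hausdorff metric to a continuum $K\subseteq G\cap D$ with the same image under $F$. Since $K$ contains a zero of $F$, it contains $\omega_0$. □

The following proposition is the main step. The covering argument in its proof adapts an idea used in Ref. 17 for the points at which a monotone operator is multivalued.

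**Proposition 2.3.** If $u:\Omega\to\mathbb R$ satisfies

$$|u(x)-u(z)|\le\langle p-q,\eta(x,z)\rangle,\qquad\forall(x,p),(z,q)\in G,\tag{3}$$

then $u$ is constant.

**Proof.** By (3) and local boundedness, $u$ is continuous. We regard it also as a function on $G$, through $u(x,p):=u(x)$. Suppose that $u$ is not constant. Since Ω is connected, $u(G)$ is uncountable.

*Step 1. The set on which $u$ varies.* Let $Z$ consist of those $\omega\in G$ such that $u(W)$ is uncountable for every neighborhood $W$ of ω in $G$. The set $Z$ is closed in $G$, so it is locally compact and is a Baire space. By the Lindelöf property,

$$E:=u(G\setminus Z)$$

is countable. Hence, $Z\ne\emptyset$.

The function $u$ is not constant on any nonempty relatively open subset of $Z$. Indeed, if $W$ is open in $G$ and $u=c$ on $W\cap Z$, then $u(W)\subseteq E\cup\{c\}$, which forces $W\cap Z=\emptyset$. Thus, the level sets of $u$ in $Z$ are nowhere dense, and $Z\cap u^{-1}(E)$ is meager in $Z$.

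*Step 2. Choice of a point.* For $\omega=(z,p)\in Z$, put

$$N(\omega):=\operatorname{span}\{\eta(x,z):\ x\in\Omega,\ p\in T(x)\},$$

and let $A_j:=\{\omega\in Z:\dim N(\omega)\ge j\}$. Since $A_0=Z$ and $A_{l+1}=\emptyset$, there is $m\in\{0,\dots,l\}$ such that $A_m$ is not meager in $Z$, while $A_{m+1}$ is meager.

Consider tuples $(B_0,\dots,B_m)$ of closed balls in Ω with rational centers and radii. Call a tuple *admissible* iff there is $\varepsilon>0$ with the following properties:

- each set $\eta(B_j\times B_0)$, $1\le j\le m$, has diameter at most ε;
- for every choice of $a_j\in\eta(B_j\times B_0)$, all $m$ singular values of the matrix with columns $a_1,\dots,a_m$ are at least $2\sqrt m\,\varepsilon$.

For $m=0$, there is no restriction. With each admissible tuple, associate the set

$$\{(z,p)\in Z:\ z\in B_0,\ p\in T(B_j)\text{ for }1\le j\le m\}.\tag{4}$$

It is closed in $Z$, since each $T(B_j)$ is compact.

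These countably many sets cover $A_m$. Indeed, for $(z,p)\in A_m$, there are points $x_j$ with $p\in T(x_j)$ such that $\eta(x_1,z),\dots,\eta(x_m,z)$ are linearly independent. By continuity, sufficiently small balls containing $z,x_1,\dots,x_m$ form an admissible tuple.

Therefore, one of the sets (4) contains a nonempty relatively open subset $O$ of $Z$. Fix its tuple and a corresponding ε. By the Baire theorem, we can choose

$$\omega_0=(z_0,p_0)\in O\setminus A_{m+1}\qquad\text{with }u(z_0)\notin E.$$

Take $x_j\in B_j$ with $p_0\in T(x_j)$, and put $a_j:=\eta(x_j,z_0)$. These $m$ vectors are independent, and $\omega_0\notin A_{m+1}$, so they form a basis of $N:=N(\omega_0)$. Let $V:=N^\perp$.

*Step 3. An estimate on $O$.* Let $(z,p),(z',p')\in O$ and $1\le j\le m$. There is $x\in B_j$ with $p\in T(x)$. By η-monotonicity, $\langle p-p',\eta(x,z')\rangle\ge0$. Since $\|\eta(x,z')-a_j\|\le\varepsilon$,

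$$\langle p-p',a_j\rangle\ge-\varepsilon\|p-p'\|.$$

Exchanging the two points, we get $|\langle p-p',a_j\rangle|\le\varepsilon\|p-p'\|$. If $m\ge1$, then

$$2\sqrt m\,\varepsilon\|P_N(p-p')\|\le\Big(\sum_j\langle p-p',a_j\rangle^2\Big)^{1/2}\le\sqrt m\,\varepsilon\|p-p'\|.$$

So $\|P_N(p-p')\|\le\|p-p'\|/2$, which is also true for $m=0$. Together with (3), this gives

$$\|p-p'\|\le2\|P_V(p-p')\|,\tag{5}$$

$$|u(z)-u(z')|\le2\|P_V(p-p')\|\,\|\eta(z,z')\|.\tag{6}$$

*Step 4. Proposition 2.2 applies.* Define $F$ by (2). Choose the balls $B$ and $D$ so small that $D\cap Z\subseteq O$ and $z_0$ is the only zero of $\eta(\cdot,z_0)$ in $B$.

Let $(x,p)\in G\cap D$ and $F(x,p)=0$. Then,

$$p-p_0\in N,\qquad\eta(x,z_0)\in V.$$

These vectors are orthogonal, so (3) gives $u(x)=u(z_0)\notin E$. Hence, $(x,p)\in Z\cap D\subseteq O$, and (5) gives $p=p_0$. By the definition of $N(\omega_0)$, we now have $\eta(x,z_0)\in N\cap V=\{0\}$. Thus, $x=z_0$.

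Let δ be the number provided by Proposition 2.2.

*Step 5. The function $u$ is constant on the continua.* Let $w\in V$ with $0<\|w\|<\delta$, and let $K$ be a corresponding continuum. Since $w\in V$, there is a continuous function $t:K\to[0,1]$ such that

$$P_V(p-p_0)=t(x,p)\,w,\qquad\forall(x,p)\in K.$$

The compact set $K':=K\cap Z$ lies in $O$. By (6), we can write $u=\psi\circ t$ on $K'$ for a function $\psi:t(K')\to\mathbb R$.

Fix $\theta>0$. Since η is continuous and vanishes on the diagonal, $K'$ is a finite union of compact sets $K'_i$ such that $\|\eta(z,z')\|\le\theta$ whenever $(z,p),(z',p')\in K_i'$. By (6), ψ is Lipschitz with constant $2\theta\|w\|$ on each set

$$J_i:=t(K'_i)\setminus\bigcup_{j<i}t(K'_j).$$

The $J_i$ are disjoint Borel subsets of $[0,1]$ covering $t(K')$. So the outer Lebesgue measure of $u(K')$ is at most $2\theta\|w\|$. Since θ is arbitrary, $u(K')$ is a null set.

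It follows that $u(K)\subseteq u(K')\cup E$ is a null set. It is also an interval containing $u(z_0)$. Hence, $u=u(z_0)$ on $K$. Since $u(z_0)\notin E$, we conclude that $K\subseteq Z\cap D\subseteq O$.

*Step 6. Conclusion.* For every $w\in V$ with $\|w\|<\delta$, we have found a point $(x,p)\in O$ such that $P_V(p-p_0)=w$ and $u(x)=u(z_0)$; for $w=0$, take $\omega_0$. By (6), $u$ equals $u(z_0)$ on the whole set

$$\{(x,p)\in O:\ \|P_V(p-p_0)\|<\delta\}.$$

This set is nonempty and relatively open in $Z$, contrary to Step 1. □

We can now answer the question of Section 1.

**Theorem 2.1.** Let $\Omega\subseteq\mathbb R^l$ be open and connected, and let $\eta:\Omega\times\Omega\to\mathbb R^l$ be continuous, skew, and definite or, more generally, regular. Let $g,h:\Omega\to\mathbb R$ be subinvex wrt η. If

$$\partial^\eta g(z)\cap\partial^\eta h(z)\ne\emptyset$$

for all $z$ in a dense subset of Ω, then $g-h$ is constant.

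**Proof.** By Proposition 2.1, $T:=\partial^\eta g\cap\partial^\eta h$ is locally bounded and η-monotone, with convex values and a closed graph. Its domain is therefore closed in Ω. Being dense, the domain equals Ω.

For $p\in T(x)$ and $q\in T(z)$, (1) places both $g(x)-g(z)$ and $h(x)-h(z)$ between $\langle q,\eta(x,z)\rangle$ and $\langle p,\eta(x,z)\rangle$. Thus, $u:=g-h$ satisfies (3), and Proposition 2.3 applies. □

The chain construction below is Rockafellar's (Ref. 3). Theorem 2.1 shows that it returns the original function.

**Theorem 2.2.** Let η be regular.

(i) Let $g$ be subinvex wrt η, let $S\subseteq\Omega$ be dense, let $a\in S$, and choose $\xi(s)\in\partial^\eta g(s)$ for each $s\in S$. Then, for all $x\in\Omega$,

$$g(x)-g(a)=\sup\sum_{j=0}^n\langle\xi(x_j),\eta(x_{j+1},x_j)\rangle,\tag{7}$$

where the supremum is over $n\ge0$ and $x_1,\dots,x_n\in S$, with $x_0=a$ and $x_{n+1}=x$.

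(ii) A map $T:\Omega\rightrightarrows\mathbb R^l$ with nonempty values is maximal cyclically η-monotone iff $T=\partial^\eta g$ for a subinvex function $g$. This function is unique up to a constant.

**Proof.** (i) Let $h(x)$ be the right side of (7). By (1), $h\le g-g(a)$. So $h$ is finite and $h(a)=0$. As a supremum of continuous functions, $h$ is lower semicontinuous. Extending chains by one step gives

$$h(x)\ge h(s)+\langle\xi(s),\eta(x,s)\rangle,\qquad\forall x\in\Omega,\ s\in S.\tag{8}$$

Given $z\in\Omega$, Proposition 2.1 lets us choose $s_n\to z$ in $S$ with $\xi(s_n)$ convergent. By (8) and lower semicontinuity, the limit belongs to $\partial^\eta h(z)$. So $h$ is subinvex and shares the η-subgradient $\xi(s)$ with $g$ at each $s\in S$. Theorem 2.1 gives $h=g-g(a)$.

(ii) Every η-subdifferential is cyclically η-monotone, and cycles of length two show that cyclic η-monotonicity implies η-monotonicity. The "if" part thus follows from Proposition 2.1.

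Conversely, define $h$ as above with $S=\Omega$, allowing arbitrary $p_j\in T(x_j)$ in place of $\xi(x_j)$. Closing each chain gives $h(x)\le-\langle p,\eta(a,x)\rangle$ for $p\in T(x)$, so $h$ is finite. Extending chains gives $T\subseteq\partial^\eta h$, and maximality gives equality. Uniqueness follows from Theorem 2.1. □

## 3. Sharpness of the Assumptions

Two examples on $\Omega=\mathbb R$ show that neither continuity nor skewness can be omitted from Theorem 2.1.

Let Φ be a bijection of $\mathbb R$ onto $\mathbb R\setminus[-1,1]$. The kernel $\Phi(x)-\Phi(z)$ is skew and definite. The functions $|\Phi-a|$, $|a|\le1$, all have the η-subdifferential $\{\operatorname{sign}\Phi(z)\}$, and no two differ by a constant.

Next, let $\chi(t):=\min\{t,3t\}$. The kernel $\chi(x-z)$ is continuous and definite. Since χ is superadditive, $1$ is an η-subgradient of $\chi(\cdot-a)$ at every point, for every $a\in\mathbb R$. Letting $x\to\pm\infty$ in the subgradient inequality shows that it is the only one. Again, no two of these functions differ by a constant.

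The remaining assumptions, definiteness and equality of the dimensions, are tested by a construction that rests on Whitney's phenomenon of a nonconstant function with zero derivative along an arc (Ref. 18). For a kernel with values in $\mathbb R^{l+1}$, subgradients are taken in $\mathbb R^{l+1}$.

**Theorem 3.1.** Let $l\ge3$ and $\Omega=(0,1)\times\mathbb R^{l-1}$. There exist $a_0>0$ and

(i) a continuous, skew, and open map $\eta:\Omega\times\Omega\to\mathbb R^l$,

(ii) a continuous, skew, and definite map $\tilde\eta:\Omega\times\Omega\to\mathbb R^{l+1}$,

such that, wrt either kernel, the linear functions

$$g_a(x):=x_3+ax_1,\qquad|a|\le a_0,$$

are subinvex and Lipschitz and all have the same single-valued continuous subdifferential.

**Proof.** Let $\kappa:[0,1]\to\mathbb C=\mathbb R^2$ be the standard parametrization of the Koch curve. It satisfies

$$\kappa((j+t)/4)=R_j(\kappa(t)),\qquad j=0,1,2,3,\quad t\in[0,1],\tag{9}$$

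where the $R_j$ are orientation-preserving similarities of ratio $1/3$ with rotation angles $0,\pi/3,-\pi/3,0$. We use the well-known estimate (see Ref. 19)

$$|\kappa(s)-\kappa(t)|\ge c|s-t|^\alpha,\qquad\alpha=\log3/\log4,\tag{10}$$

with a constant $c>0$. Put $a_0:=c/2$.

For $x_1\ne z_1$, let σ be the unit vector in the direction of $\kappa(x_1)-\kappa(z_1)$. Using complex multiplication, define

$$\eta'(x,z):=|x_1-z_1|^{1-\alpha}\sigma\mu,\qquad\mu:=1+e^{x_3+z_3}+i(x_2+z_2).$$

For $x_1=z_1$, put $\eta'(x,z):=0$. Further, let

$$\eta''(x,z):=x_3-z_3-\tfrac12\langle\kappa(x_1)+\kappa(z_1),\eta'(x,z)\rangle,$$

$$\eta:=(\eta',\eta'',x_4-z_4,\dots,x_l-z_l),\qquad\tilde\eta:=(\eta,x_2-z_2).$$

Both kernels are continuous and skew. Since $\eta'=0$ only when $x_1=z_1$, the kernel $\tilde\eta$ is definite.

*Subgradients.* Let $\xi(z):=(\kappa(z_1),1,0,\dots,0)$. By (10), its scalar product with either kernel at $(x,z)$ is

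$$x_3-z_3-\tfrac12\langle\kappa(x_1)-\kappa(z_1),\eta'(x,z)\rangle\le x_3-z_3-a_0|x_1-z_1|\le g_a(x)-g_a(z).$$

So $\xi(z)$ is a subgradient of $g_a$ at $z$. Since ξ is bounded, (1), which uses only skewness, shows that $g_a$ is Lipschitz wrt the kernel.

Conversely, let $(\zeta',\zeta'',\dots)$ be any subgradient at $z$, with $\zeta'\in\mathbb C$. Varying $x$ subject to $x_1=z_1$ shows that $\zeta''=1$ and that all later components vanish. Now fix $x_1\ne z_1$ and vary only $x_2$. The value $g_a(x)$ does not change, while the other side of the subgradient inequality is affine in $x_2$, with slope

$$|x_1-z_1|^{1-\alpha}\big\langle\zeta'-\tfrac12(\kappa(x_1)+\kappa(z_1)),i\sigma\big\rangle=|x_1-z_1|^{1-\alpha}\langle\zeta'-\kappa(z_1),i\sigma\rangle.$$

This slope must vanish. Hence, $\zeta'-\kappa(z_1)$ is parallel to $\kappa(x_1)-\kappa(z_1)$ for all $x_1\in(0,1)$. Since the curve is not contained in a line, $\zeta'=\kappa(z_1)$.

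*Openness.* A product of open maps is open, so we may assume that $l=3$. Use the coordinates $x_1$, $z_1$, $x_2\pm z_2$, $x_3\pm z_3$ on $\Omega\times\Omega$. Neither $\eta'$ nor $\eta''-(x_3-z_3)$ depends on $x_3-z_3$. Replacing this coordinate by $\eta''$ is therefore a homeomorphism, after which η is the product of $\eta'$ and the identity of $\mathbb R$. It remains to show that $\eta'$ is open.

At a point with $x_1\ne z_1$, it suffices to vary $x_2+z_2$ and $x_3+z_3$.

At a point with $x_1=z_1$, keep μ fixed and let $x_1,z_1$ range over a small open interval $J$ about their common value. By (9), $J$ contains six intervals of the same length $\rho_0$ on which κ is given by copies of one parametrized arc, rotated by $k\pi/3$, $k=0,\dots,5$. To obtain them, take a 4-adic interval in $J$ and append $k$ ones and $5-k$ zeros to its digits.

For $0<\rho\le\rho_0$, consider the directions of the chords $\kappa(s+\rho)-\kappa(s)$ with $s,s+\rho\in J$. They form a connected subset of the circle containing six equally spaced points, so they contain an arc of length $5\pi/3$. Exchanging $x_1$ and $z_1$ supplies the opposite directions. Thus, σ takes all values on the unit circle subject to $|x_1-z_1|=\rho$.

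The image of $\eta'$ therefore contains the disk of radius $\rho_0^{1-\alpha}|\mu|$ about $0$. □

Theorem 3.1 concerns openness on $\Omega\times\Omega$, as in Ref. 2. We do not decide the case of open kernels with $l\le2$, nor that of nonregular kernels for which every map $\eta(\cdot,z)$ is open.

## 4. Consequences for Vector Optimization Problems

Let $X\subseteq\Omega$ be nonempty, and let $f=(f_1,\dots,f_k):\Omega\to\mathbb R^k$. For $y\in X$, let $C(y)\ne\mathbb R^k$ be a convex cone containing $\mathbb R^k_+$. As in Ref. 2, $y$ is a *generalized weakly efficient solution* of the VOP iff

$$f(y)-f(x)\notin\operatorname{int}C(y),\qquad\forall x\in X.$$

We write $\partial^\eta f:=\partial^\eta f_1\times\dots\times\partial^\eta f_k$ and $\langle\xi,v\rangle:=(\langle\xi_1,v\rangle,\dots,\langle\xi_k,v\rangle)$.

**Proposition 4.1.** Let η be regular, and let $f,\tilde f:\Omega\to\mathbb R^k$ have subinvex components. If $\partial^\eta f$ and $\partial^\eta\tilde f$ meet at each point of a dense subset of Ω, then the two VOP have the same generalized weakly efficient solutions, for every $X$ and every family of cones.

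**Proof.** By Theorem 2.1, $f-\tilde f$ is constant. □

This fails for the open kernel of Theorem 3.1. Take $C\equiv\mathbb R^k_+$, $X=[1/4,3/4]\times\{0\}^{l-1}$, and the objectives $(g_a,\dots,g_a)$ with $a=\pm a_0$. The two problems have identical η-subdifferentials, and hence identical VVLI. Yet their unique solutions are opposite endpoints of $X$.

At interior points, regularity also replaces the affinity and Lipschitz assumptions in Theorems 2.1–2.2 of Ref. 2.

**Theorem 4.1.** Let η be regular, let $f_1,\dots,f_k$ be subinvex wrt η on Ω, and let $y\in\operatorname{int}X$. The following are equivalent:

(a) $y$ is a generalized weakly efficient solution;

(b) (Minty VVLI) $\langle\zeta,\eta(y,x)\rangle\notin\operatorname{int}C(y)$ for all $x\in X$ and $\zeta\in\partial^\eta f(x)$;

(c) (weak Stampacchia VVLI) for each $x\in X$, there is $\xi\in\partial^\eta f(y)$ with $\langle\xi,\eta(y,x)\rangle\notin\operatorname{int}C(y)$;

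(d) (strong Stampacchia VVLI) condition (c) holds with ξ independent of $x$.

**Proof.** Clearly, (d) implies (c). As in Ref. 2, the implications (c) ⇒ (a) ⇒ (b) follow from (1) and the inclusion $\operatorname{int}C(y)+\mathbb R^k_+\subseteq\operatorname{int}C(y)$.

Assume (b), and let $v\in\mathbb R^l$. By Proposition 1.1(ii) and skewness, there are $x_n\to y$ in $X$ and $t_n>0$ with $\eta(y,x_n)=t_nv$. Choose $\zeta^n\in\partial^\eta f(x_n)$. By Proposition 2.1, this sequence has a cluster point $\xi\in\partial^\eta f(y)$, and $\langle\xi,v\rangle\notin\operatorname{int}C(y)$.

Define $\varphi=(\varphi_1,\dots,\varphi_k)$ by

$$\varphi_i(v):=\min\{\langle p,v\rangle:\ p\in\partial^\eta f_i(y)\}.$$

Each $\varphi_i$ is concave and positively homogeneous, so $\varphi(\mathbb R^l)-\mathbb R^k_+$ is a convex cone. By the preceding paragraph, it is disjoint from $\operatorname{int}C(y)$. Separation gives $\lambda\in\mathbb R^k_+$, strictly positive on $\operatorname{int}C(y)$, such that $\sum_i\lambda_i\varphi_i(v)\le0$ for all $v$.

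Hence, the compact convex set $\sum_i\lambda_i\partial^\eta f_i(y)$ contains $0$. Choose $\xi\in\partial^\eta f(y)$ with $\sum_i\lambda_i\xi_i=0$. For every $x\in X$, the vector $\langle\xi,\eta(y,x)\rangle$ is orthogonal to λ, so it lies outside $\operatorname{int}C(y)$. This proves (d). □
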